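\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[left=2.7cm,right=2.7cm,top=2.7cm]{geometry}
\usepackage{cite}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Pp}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Noise}{{\mathbb W}}
\newcommand{\Dd}{{\mathcal D}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Vv}{{\mathcal V}}
\newcommand{\oT}{\mathbf{T}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Fractal targets have no invisible directions --\\ Limited-angle tomography with random tree Besov priors}
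\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Tomography from a limited range of angles is severely ill-posed. We show that the random tree Besov priors of Kekkonen, Lassas, Saksman and Siltanen remove this severe ill-posedness. For every wavelet density $\beta<1$ and every open set of directions, however small, the conditional mean converges with the same polynomial exponent as it does with complete data. For $\beta=1$, the ordinary Besov prior, there is no polynomial rate at all. The main step is a stability estimate: a function whose wavelet coefficients lie on the random tree is controlled by its Fourier transform in any open cone, with an arbitrarily small loss of derivatives and a constant that has all moments. The estimate comes from the unrectifiability of the singular set, and holds however close its dimension is to that of the ambient space. We prove it also for piecewise constant images with fractal edges such as the von Koch snowflake.

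\section{Introduction}

\noindent
In many imaging tasks the target can be viewed from a narrow range of directions only. Dental X-ray imaging, breast tomosynthesis and electron tomography are familiar examples. We write the measurement as
\begin{align}\label{eq:IP}
M=Af+\e\Noise,
\end{align}
where $f$ is a compactly supported function on $\R^d$, $d\geq2$, the operator $A$ collects the available projections, and $\Noise$ is Gaussian white noise. An open set of directions gives access to the Fourier transform of $f$ in an open cone $\Gamma$. This determines $f$ by analytic continuation, but in an extremely unstable way \cite{Davison,Louis,Natterer}. Singularities of $f$ whose normal direction lies outside $\pm\overline\Gamma$ leave no singularity in the data and are called invisible \cite{Quinto}. With complete data, in contrast, the X-ray transform loses only half a derivative.

What the data do not show has to come from {\it a priori} information. The Besov priors of \cite{LSS}, and the corresponding wavelet penalties, have been used for this purpose \cite{Rantala}. Curvelet sparsity recovers the visible part of the target \cite{Frikel}, and neural networks have been trained to supply the invisible part \cite{Bubba}; see \cite{WZ} for related stability estimates. Compressed sensing gives guarantees for few projections when these are drawn from the full range of angles \cite{AFST}. For severely ill-posed problems and unknowns of finite smoothness, Bayesian theory typically gives rates that are logarithmic in $\e$ \cite{ASZ}.

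Kekkonen, Lassas, Saksman and Siltanen \cite{KLSS} proposed a prior for targets with fractal structure, with lung tomography as one of the intended applications. Its draws are wavelet series
\begin{align*}
f=\sum_{(j,k)\in T}\sum_\ell 2^{-j\alpha}X^\ell_{jk}\psi^\ell_{jk},
\end{align*}
where $T$ is a Galton--Watson tree that keeps each child with probability $\beta=2^{\gamma-d}$. They showed that the singular support of $f$ is a random fractal $\tau$, which has Hausdorff dimension $\gamma$ when it is non-empty, and gave an algorithm for denoising. The prior has since been used for coefficients of elliptic equations \cite{SS} and equipped with a data-driven choice of $\beta$ \cite{KT}. Related tree priors are well understood for direct observations \cite{CR}. These works leave open the basic question of fractal imaging: does it help, in an ill-posed problem, to know that the target is fractal?

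In this paper we show that it changes the type of the ill-posedness. Let $a$ be the smoothing order of the complete transform, so that $a=1/2$ for X-rays, and let $f_{CM}$ be the conditional mean. Under mild conditions on the wavelets we prove, for every $0<\gamma<d$ and every open set of directions, that
\begin{align}\label{eq:rateintro}
\E\|f-f_{CM}\|_{L^2}^2=\e^{2\rho+o(1)},\qquad \rho=\frac{\alpha-\gamma/2}{\alpha+a},
\end{align}
as $\e\to0$ (Theorem \ref{Thm:rate}). The exponent does not depend on the angular range, so a scan over one degree has the same exponent as a complete scan. At $\gamma=d$ the error with incomplete data decays more slowly than any power of $\e$ (Proposition \ref{Prop:full}).

Behind \eqref{eq:rateintro} is the stability estimate
\begin{align}\label{eq:stabintro}
\|u\|_{H^{t-\zeta}}^2\leq K^2\int_\Gamma(1+|\xi|^2)^t|\widehat u(\xi)|^2\,d\xi ,
\end{align}
where the loss $\zeta>0$ is arbitrarily small (Theorem \ref{Thm:stability}). It holds for all choices of coefficients on the union of two typical trees, and so applies to the difference of two targets whose trees are unknown. The phenomenon is not tied to the dyadic grid, since \eqref{eq:stabintro} also holds for piecewise constant images whose edges are porous on lines (Corollary \ref{Cor:edges}).

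The reason is geometric. By the microlocal Holmgren theorem \cite{Hormander}, the support of a distribution with no frequencies in $\Gamma$ is a union of Lipschitz curves. The set $\tau$ is a fractal percolation set. It can have dimension close to $d$ and large connected components \cite{CCD}, but it contains no such curves \cite{Chayes}, and is in fact purely unrectifiable \cite{BJJKP}. Links between conic frequency conditions and the geometry of singular measures are known from \cite{DPR,AW}. The closest quantitative results are the unique continuation estimates behind the fractal uncertainty principle \cite{BD,HS,CohenFUP}. They concern $L^2$ functions and sets that are porous at every place and scale, whereas an infinite random tree contains complete subtrees of every depth. We therefore follow the function through the scales along a path on which it stays large, and show that no such path can avoid the holes of the tree for long. A blow-up at a suitable point of the path then reduces the estimate to the qualitative Holmgren theorem.

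The paper has three further sections. Section \ref{Sec:setting} describes the forward operators and recalls the prior. The stability estimates are stated and proved in Section \ref{Sec:stability}, and in Section \ref{Sec:CM} we apply them to the conditional mean.

\section{Limited-angle data and priors in Besov spaces}\label{Sec:setting}

\subsection{Sobolev spaces and wavelets}

We write $\widehat u(\xi)=\int e^{-ix\cdot\xi}u(x)\,dx$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Throughout, $\Gamma\subset\R^d\setminus\{0\}$ is a non-empty open cone. The $H^t$-norm and its visible part are
\begin{align*}
\|u\|_t^2=(2\pi)^{-d}\int_{\R^d}\langle\xi\rangle^{2t}|\widehat u|^2\,d\xi,\qquad
\|u\|_{t,\Gamma}^2=(2\pi)^{-d}\int_{\Gamma}\langle\xi\rangle^{2t}|\widehat u|^2\,d\xi .
\end{align*}
Constants $c,C$ may depend on $d$, $\Gamma$, the wavelets and the fixed parameters of a statement. They never depend on the trees, on the function being estimated, on the level $j$ or on $\e$.

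Let $\phi$ be the Daubechies scaling function of order $N\geq1$, where $N=1$ is the Haar case. We recall from \cite[Chapter 6]{Daubechies} that
\begin{align}\label{eq:product}
\widehat\phi(z)=\prod_{i\geq1}m_0(2^{-i}z),
\end{align}
where $m_0$ is a trigonometric polynomial with $m_0(0)=1$ and $|m_0|\leq1$. Its only real zeros are the odd multiples of $\pi$, and they have order exactly $N$. Let $\Phi=\phi\otimes\dots\otimes\phi$ and let $\Psi^\ell$, $\ell=1,\dots,2^d-1$, be the tensor product wavelets. All of them are supported in $[-2N+1,2N-1]^d$. The functions $\Phi(\cdot-k)$ and $\psi_{jk}^\ell=2^{jd/2}\Psi^\ell(2^j\cdot-k)$, with $j\geq0$ and $k\in\Z^d$, form an orthonormal basis of $L^2(\R^d)$. With $r=\sup\{t:\phi\in H^t\}\in(0,N]$ we have, see \cite[Chapter 3]{CohenBook},
\begin{align}\label{eq:equivalence}
\|u\|_t^2\simeq\sum_k|\langle u,\Phi(\cdot-k)\rangle|^2+\sum_{j,k,\ell}2^{2jt}|\langle u,\psi^\ell_{jk}\rangle|^2,\qquad |t|<r.
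\end{align}
The $N$ vanishing moments of the wavelets give
\begin{align}\label{eq:moments}
\|\psi_{jk}^\ell\|_{-a}\leq C2^{-ja}\quad(0\leq a\leq N),\qquad
\sum_{k,\ell}|\langle u,\psi^\ell_{jk}\rangle|^2\leq C2^{-2jN}\|u\|_N^2 .
\end{align}

\subsection{Operators that see a cone of frequencies}

Let $D=[0,1]^d$ and $\widetilde D=[-2N,2N]^d$. We consider linear operators $A$ from $L^2(\widetilde D)$ to a separable real Hilbert space $H_2$ such that, for some cone $\Gamma$ and some $a\geq0$,
\begin{align}\label{eq:A}
c\|u\|_{-a,\Gamma}\leq\|Au\|\leq C\|u\|_{-a}.
\end{align}
The noise in \eqref{eq:IP} is indexed by $H_2$ and is independent of $f$.

\medskip
{\bf Example 1.} Let $\Sigma\subset\mathbb S^{d-1}$ be non-empty and open, and let $\mathcal R_\Sigma$ be the Radon transform over the hyperplanes with normal in $\Sigma$. By the Fourier slice theorem \cite{Natterer},
\begin{align}\label{eq:slice}
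\|\mathcal R_\Sigma u\|^2_{L^2(\Sigma\times\R)}=\frac1{2\pi}\int_\Sigma\int_\R|\widehat u(z\theta)|^2\,dz\,d\theta .
\end{align}
Hence \eqref{eq:A} holds with $a=(d-1)/2$ and the cone generated by $\Sigma$. For the upper bound near $\xi=0$ we use that $\sup_{|\xi|\leq1}|\widehat u(\xi)|\leq C\|u\|_{-a}$ when $\supp u\subset\widetilde D$. For the X-ray transform over the lines with direction in $\Sigma$, the squared norm is $c\int|\widehat u(\xi)|^2|\xi|^{-1}w(\xi)\,d\xi$, where $w(\xi)$ is the $(d-2)$-dimensional measure of $\Sigma\cap\xi^\perp$. The function $w$ is bounded, and it is bounded below on an open cone. Thus \eqref{eq:A} holds with $a=1/2$.

\subsection{Random tree Besov variables}

The entire tree is $\oT=\{(j,k):j\geq0,\ k\in\Z^d,\ 0\leq k_i<2^j\}$. By a tree we mean a set $T\subset\oT$ that contains, with each node $(j,k)$, $j\geq1$, its parent $(j-1,\lfloor k/2\rfloor)$. We write
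\begin{align*}
\tau_j(T)=\bigcup_{k:\,(j,k)\in T}2^{-j}(k+D),\qquad \tau(T)=\bigcap_{j}\tau_j(T).
\end{align*}
For $|t|<r$ we let $H^t_T$ be the closed span in $H^t$ of the wavelets $\psi^\ell_{jk}$ with $(j,k)\in T$.

\begin{definition}[\cite{KLSS}]\label{Def:prior}
Let $0<\gamma\leq d$, $\beta=2^{\gamma-d}$, $1\leq p<\infty$ and $\kappa>0$. The random tree $T$ contains the root, and each child of a node of $T$ is included independently with probability $\beta$. The variables $X^\ell_{jk}$ are independent of each other and of $T$, with density proportional to $\exp(-|x|^p/(2\kappa^p))$. With $\alpha=s+\frac d2-\frac dp$, the function
\begin{align*}
f=\sum_{(j,k)\in T}\sum_\ell2^{-j\alpha}X^\ell_{jk}\psi^\ell_{jk}
\end{align*}
is called a $B^s_{pp}$-random variable with wavelet density $\beta$.
\end{definition}

In \cite{KLSS} the series is considered on $D$ only. We keep the whole series, which is supported in $\widetilde D$, so that no artificial edge is created at $\partial D$. We assume that $s_*:=\alpha-\gamma/2>0$. The number $Z_j$ of nodes of $T$ on level $j$ is a supercritical Galton--Watson process, so $\E Z_j=2^{\gamma j}$ and $\E Z_j^2\leq C2^{2\gamma j}$. By \eqref{eq:equivalence} and Minkowski's inequality,
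\begin{align}\label{eq:fmoments}
\E\|f\|_0^4<\infty\qquad\text{and}\qquad\E\|f\|_t^2<\infty\quad\text{for }t<\min(s_*,r).
\end{align}

\section{Stability for functions having singularities on thin fractals}\label{Sec:stability}

\subsection{Thin trees}

We start by isolating the property of the random tree that we need. Put $L=2N\sqrt d$ and
\begin{align*}
\tau_j^+(T)=\{x\in\R^d:\dist(x,\tau_j(T))\leq L2^{-j}\}.
\end{align*}
These closed sets decrease with $j$, and $\tau_j^+(T)$ contains the supports of all wavelets of $T$ on the levels $j,j+1,\dots$. Also $\tau_j^+(T\cup T')=\tau_j^+(T)\cup\tau_j^+(T')$.

For $\Lambda\geq1$ let $\Cc_\Lambda$ be the set of curves $c:[0,1]\to\R^d$ with
\begin{align*}
|t-t'|\leq|c(t)-c(t')|\leq\Lambda|t-t'|.
\end{align*}
A \emph{window} is a pair $\nu=(x,j)$ consisting of a point $x\in\R^d$ and a level $j\geq0$. Given an integer $R\geq1$ we set
\begin{align}\label{eq:theta}
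\theta_R(x,j)=\sup\Big\{\big|\{t:2^{-j}c(t)\in\tau^+_{j+R}(T)\}\big|\ :\ c\in\Cc_\Lambda,\ |c(0)-\lfloor2^jx\rfloor|\leq2+\sqrt d\Big\}.
\end{align}
The window is \emph{good} for $T$ if $\theta_R(x,j)<1/2$, and otherwise \emph{bad}.

The cost of moving from $\nu=(x,j)$ to $\mu=(y,j')$, where $j'\geq j$, is
\begin{align*}
w(\nu,\mu)=(j'-j)+\log_2(1+2^j|x-y|).
\end{align*}
It satisfies the triangle inequality along non-decreasing levels. A \emph{chain of length $n$ from level $j$} is a sequence of windows $\nu_i=(x_i,j_i)$, $0\leq i\leq n$, with
\begin{align*}
j=j_0<j_1<\dots<j_n\qquad\text{and}\qquad\sum_{i=1}^nw(\nu_{i-1},\nu_i)\leq3n .
\end{align*}
In a chain we have $j_i\leq j+3n$ and $|x_i-x_0|\leq2^{3n-j}$.

\begin{definition}\label{Def:thin}
Given $\Lambda$, $R$ and $0<\delta\leq1/2$, let $J(T)$ be the least integer $J\geq1$ with the following property. For all $j\geq J$ and $n\geq\delta j$, in every chain of length $n$ from level $j$ more than half of the windows $\nu_1,\dots,\nu_n$ are good for $T$. We put $J(T)=\infty$ if there is no such integer. The tree $T$ is \emph{thin} if for all $\Lambda$ and $\delta$ there is an $R$ for which $J(T)<\infty$.
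\end{definition}

Note that if $j\geq\max(J(T),J(T'))$ and $n\geq\delta j$, then every chain of length $n$ from level $j$ has a window $\nu_i$, $i\geq 1$, that is good for both trees.

\begin{theorem}\label{Thm:thin}
Let $T$ be the random tree of Definition \ref{Def:prior} with $\beta<1$. For all $\Lambda$, $\delta$ and $q>0$ there is an $R$ such that
\begin{align*}
\Pp(J(T)>j)\leq C2^{-qj}\qquad\text{for all }j\geq1 .
\end{align*}
In particular, $T$ is almost surely thin.
\end{theorem}

\begin{proof}
Declare each dyadic cube of $\R^d$ of side at most $1/2$ open with probability $\beta$, independently, and generate $T$ from the cubes in $D$. Let $E_{j,R}$ be the union of the closed cubes of level $j+R$ that are open and whose ancestors on the levels $j+1,\dots,j+R-1$ are open. Let $E^+_{j,R}$ be its closed $L2^{-j-R}$-neighbourhood. For $k\in\Z^d$ define $Y_R(j,k)$ by \eqref{eq:theta}, with $k$ in place of $\lfloor2^jx\rfloor$ and $E^+_{j,R}$ in place of $\tau_{j+R}^+(T)$. Then
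\begin{align*}
\theta_R(x,j)\leq Y_R(j,\lfloor2^jx\rfloor),
\end{align*}
and $Y_R(j,k)$ has the same law as $Y_R:=Y_R(0,0)$. It depends only on cubes of the levels $j+1,\dots,j+R$ within distance $C2^{-j}$ of $2^{-j}k$, where $C$ is independent of $R$.

We first show that $Y_R\to0$ almost surely. The set $E=\bigcap_RE^+_{0,R}=\bigcap_RE_{0,R}$ is a union of fractal percolation sets, one in each unit cube. By \cite[Theorem 4.17]{BJJKP}, fractal percolation with $\beta<1$ almost surely meets every Lipschitz curve in a set of length zero. Hence almost surely $|c^{-1}(E)|=0$ for all $c\in\Cc_\Lambda$. The curves in the definition of $Y_R$ form a compact set in the uniform topology. On it the functions $c\mapsto|c^{-1}(E^+_{0,R})|$ are upper semicontinuous and decrease to zero, so they converge uniformly by Dini's theorem.

Next we show that for some $R_0$
\begin{align}\label{eq:doubleexp}
\Pp(Y_R\geq1/2)\leq\exp(-2^{R-R_0}),\qquad R\geq R_0 .
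\end{align}
Write $R=m+R_0$, so that $E^+_{0,R}\subset E^+_{m,R_0}$. Cut an admissible curve $c$ into the pieces $c_i(t)=2^mc(2^{-m}(i+t))$, $0\leq i<2^m$, and put $k_i=\lfloor c_i(0)\rfloor$. The pieces belong to $\Cc_\Lambda$, whence
\begin{align*}
|c^{-1}(E^+_{0,R})|\leq2^{-m}\sum_iY_{R_0}(m,k_i).
\end{align*}
Since $|k_0|\leq C2^m$ and $|k_{i+1}-k_i|\leq\Lambda+\sqrt d$, at most $\exp(C_02^m)$ sequences $(k_i)$ occur. Since $|k_i-k_{i'}|\geq|i-i'|-\sqrt d$, there is an integer $n_0$ such that the terms with $i$ in a fixed residue class modulo $n_0$ are independent. Neither $C_0$ nor $n_0$ depends on $m$ or $R_0$. Let $\lambda=2(C_0+2)$ and choose $R_0$ so that $\E\exp(\lambda n_0Y_{R_0})\leq e$. For each sequence H\"older's inequality gives $\E\exp(\lambda\sum_iY_{R_0}(m,k_i))\leq\exp(2^m)$. Markov's inequality and a union bound then yield
\begin{align*}
\Pp(Y_R\geq1/2)\leq\exp\big((C_0+1-\lambda/2)2^m\big)=\exp(-2^m).
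\end{align*}

Finally we count the chains of length $n$ from level $j$ that contain a bad window. Only the sequence of pairs $(j_i,k_i)$, $k_i=\lfloor2^{j_i}x_i\rfloor$, matters. A bad window $\nu_i$ has $\dist(x_i,D)\leq C2^{-j_i}$, so there are at most $C2^{dj+3dn}$ choices for $k_0$. The positive integers $m_i=\lceil w(\nu_{i-1},\nu_i)\rceil$ have sum at most $4n$ and can be chosen in at most $2^{4n}$ ways. Moreover,
\begin{align*}
j_i-j_{i-1}\leq m_i\qquad\text{and}\qquad|k_i-2^{j_i-j_{i-1}}k_{i-1}|\leq C2^{m_i},
\end{align*}
which leaves at most $C2^{(d+1)m_i}$ choices at step $i$. Altogether there are at most $2^{dj}C_1^n$ sequences, with $C_1$ independent of $R$.

Suppose that at least half of $\nu_1,\dots,\nu_n$ are bad. Keeping every $R$th bad window, we find at least $n/(2R)$ bad windows whose levels are at least $R$ apart. Their indices can be chosen in at most $2^n$ ways, and for each choice the variables $Y_R(j_i,k_i)$ are independent. By \eqref{eq:doubleexp}, the condition of Definition \ref{Def:thin} fails on level $j$ with probability at most
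\begin{align*}
2^{dj}\sum_{n\geq\delta j}\Big(2C_1\exp\big(-2^{R-R_0}/(2R)\big)\Big)^n .
\end{align*}
For large $R$ this is at most $2^{-qj}$ for all $j\geq1$. Summing over the levels completes the proof.
\end{proof}

There are also deterministic examples. Following \cite{CohenFUP}, we call a compact set $S\subset D$ \emph{$\eta$-porous on lines}, $0<\eta\leq1$, if every segment of length $h\leq1$ contains a point at distance at least $\eta h$ from $S$. Let $T(S)$ be the tree of the nodes whose closed cubes meet $S$.

\begin{lemma}\label{Lem:porous}
For all $\Lambda$ and $\eta$ there is an $R$ such that, whenever $S$ is $\eta$-porous on lines, every window is good for $T(S)$. In particular $J(T(S))=1$.
\end{lemma}

\begin{proof}
Otherwise, after rescaling and translating, we find for every $R$ a set $S_R$ with the same porosity property and a curve $c_R\in\Cc_\Lambda$ with $|c_R(0)|\leq2+\sqrt d$, such that $\dist(c_R(t),S_R)\leq C2^{-R}$ on a set of times of measure at least $1/3$. Along a subsequence $c_R\to c$ uniformly and $\min(1,\dist(\cdot,S_R))\to g$ locally uniformly. The function $g$ is $1$-Lipschitz, every segment of length $h\leq1$ contains a point where $g\geq\eta h$, and $g\circ c$ vanishes on a set of positive measure. Let $t_0$ be a density point of this set at which $c$ is differentiable. Then $|c'(t_0)|\geq1$ and $g(c(t_0)+hc'(t_0))=o(h)$ as $h\to0$, which is a contradiction.
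\end{proof}

\subsection{Distributions with no frequencies in a cone}

From now on we fix a unit vector $e$ and a number $\Lambda\geq2$ such that the open ball $B(e,2/\Lambda)$ lies in $\Gamma$. Let
\begin{align*}
\Dd=(\partial_1\cdots\partial_d)^N,
\end{align*}
and let $\Vv_j$ be the space of all sums $\sum_{k\in\Z^d}a_k(\Dd\Phi)(2^jx-k)$. These sums are locally finite, so the restriction of $\Vv_j$ to a bounded open set is finite-dimensional.

\begin{lemma}\label{Lem:holmgren}
Let $V$ be a tempered distribution with $\widehat V=0$ in $\Gamma$.
\begin{itemize}
\item[(a)] Every point of $\supp V$ is the starting point of a curve in $\Cc_\Lambda$ that lies in $\supp V$.
\item[(b)] If $V$ agrees with an element of $\Vv_j$ on an open set $U$, then $V=0$ on $U$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We use two facts about the analytic wave front set $WF_A(V)$. First, its directions lie in the limit cone of $\supp\widehat V$ at infinity \cite[Lemma 8.4.17]{Hormander}, and hence outside $\Gamma$. Second, if a smooth real function $g$ attains its maximum over $\supp V$ at $y$ and $\nabla g(y)\neq0$, then $(y,\nabla g(y))\in WF_A(V)$ \cite[Theorem 8.5.6]{Hormander}.

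Let $x\in\supp V$ and $h>0$. The function $g(z)=(z-x)\cdot e-|z-x|^2/h$ attains its maximum over $\supp V$ at some point $y$. Its gradient $e-2(y-x)/h$ is not in $\Gamma$, so $|y-x|\geq h/\Lambda$. Together with $g(y)\geq g(x)=0$ this gives
\begin{align*}
h/\Lambda\leq|y-x|\leq h\qquad\text{and}\qquad|y-x|\leq\Lambda\,(y-x)\cdot e .
\end{align*}
Repeating the step we obtain an infinite polygon that starts at $x$, has its vertices in $\supp V$ and has edges of length at most $h$. Parametrised by $t=(z-x)\cdot e$ and restricted to $t\in[0,1]$, it belongs to $\Cc_\Lambda$. We let $h\to0$ and use the Arzel\`a--Ascoli theorem.

(b) The idea is that an element of $\Vv_j$ repeats itself at high visible frequencies. By scaling we may assume $j=0$. Put $G(z)=(iz)^N\widehat\phi(z)$ and let $k$ be an odd integer. None of the numbers $2^{-i}\pi k$, $i\geq1$, is a zero of $m_0$, so $\widehat\phi(\pi k)\neq0$. Hence $\widehat\phi(2\pi k+z)=m_0(\pi k+z/2)\widehat\phi(\pi k+z/2)$ has a zero of order exactly $N$ at $z=0$. By \eqref{eq:product} and the periodicity of $m_0$,
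\begin{align*}
\widehat\phi(z+2\pi2^mk)=\widehat\phi(2\pi k+2^{-m}z)\prod_{i=1}^mm_0(2^{-i}z).
\end{align*}
It follows that, with some $b_k\neq0$,
\begin{align}\label{eq:alias}
\lim_{m\to\infty}G(z+2\pi2^mk)=b_kG(z),\qquad|G(z+2\pi2^mk)|\leq C_k(1+|z|)^{2N}.
\end{align}

Now choose $k\in\Gamma\cap\Z^d$ with all coordinates odd, let $g\in C_0^\infty(U)$, and put
\begin{align*}
I_m=\langle V,\,g\,e^{-2\pi i2^mk\cdot x}\rangle .
\end{align*}
The tempered distribution $\widehat V$ vanishes on a ball of radius $c2^m$ around $2\pi2^mk$, and $\widehat g$ is a Schwartz function, so $I_m\to0$. On the other hand, near $\supp g$ the distribution $V$ is a finite combination of integer translates of $\Dd\Phi$. Thus, with a $2\pi$-periodic trigonometric polynomial $P$,
\begin{align*}
I_m=(2\pi)^{-d}\int P(\xi)\,\widehat g(-\xi)\prod_{i=1}^dG(\xi_i+2\pi2^mk_i)\,d\xi\ \longrightarrow\ b_{k_1}\cdots b_{k_d}\langle V,g\rangle
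\end{align*}
by \eqref{eq:alias} and dominated convergence. Hence $\langle V,g\rangle=0$.
\end{proof}

\begin{definition}
A distribution $v$ supported in $\widetilde D$ is \emph{adapted} to a tree $T$ if, for every $j\geq0$, it agrees with an element of $\Vv_j$ outside $\tau_j^+(T)$.
\end{definition}

There are two examples. A distribution supported in a compact set $S\subset D$ is adapted to $T(S)$, since it vanishes outside $\tau_j^+(T(S))$. If $u\in H^t_T$, then $\Dd u$ is adapted to $T$. Indeed, outside $\tau_j^+(T)$ only the wavelets on the levels $0,\dots,j-1$ contribute to $u$, and they are finite combinations of the functions $\Phi(2^j\cdot-k)$.

We measure the local size of $v$ with a particular mollifier. Let $\sigma_j$ be the uniform probability density on $B(0,2^{-j})$ and let $\chi_j=\sigma_j*\sigma_{j+1}*\cdots$. Then $\chi_j=2^{jd}\chi_0(2^j\cdot)$, and $\chi_0$ is smooth and supported in $\overline B(0,2)$. Define
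\begin{align*}
F(x,j)=|v*\chi_j(x)| .
\end{align*}
Since $\chi_j=\sigma_j*\chi_{j+1}$,
\begin{align}\label{eq:descend}
F(x,j)\leq\max_{|y-x|\leq2^{-j}}F(y,j+1).
\end{align}
Given $b>0$, we call a window $\nu$ a \emph{$b$-peak} of $v$ if $F(\nu)>0$ and $F(\mu)\leq2^{b\,w(\nu,\mu)}F(\nu)$ for all windows $\mu$ on the same or a finer level. The next lemma says that a peak in a good window is visible. For a Schwartz function $g$ we write $g_j=2^{jd}g(2^j\cdot)$.

\begin{lemma}\label{Lem:peak}
For all $b$ and $R$ there are an integer $n_1$ and functions $g^1,\dots,g^{n_1}$, with Fourier transforms in $C_0^\infty(\Gamma)$, for which the following holds. If $v$ is adapted to $T\cup T'$ and $(x,j)$ is a $b$-peak of $v$ that is good for both $T$ and $T'$, then
\begin{align*}
F(x,j)\leq n_1\max_{l\leq n_1}|v*g^l_j(x)| .
\end{align*}
\end{lemma}

\begin{proof}
Let $g^1,g^2,\dots$ be dense, in the Schwartz topology, among the functions with Fourier transform in $C_0^\infty(\Gamma)$. Suppose that the claim fails with $n_1=n$ for every $n$, and take a counterexample $v,T,T',(x,j)$. Put
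\begin{align*}
k=\lfloor2^jx\rfloor,\qquad z_n=2^jx-k\in D,\qquad v_n(z)=\frac{v(2^{-j}(k+z))}{F(x,j)} .
\end{align*}
Then $|v_n*\chi_0(z_n)|=1$ and $|v_n*g^l(z_n)|<1/n$ for $l\leq n$. The peak property reads
\begin{align}\label{eq:tempered}
|v_n*\chi_i(z)|\leq2^{bi}(1+|z-z_n|)^b,\qquad i\geq0,\ z\in\R^d .
\end{align}

We claim that the sequence $(v_n)$ is equicontinuous on the Schwartz space. Choose a Schwartz function $\omega$ with $\widehat\omega\,\widehat\chi_0=1$ near the origin, and let $\vartheta=\omega_1-\sigma_0*\omega_0$. Then $\widehat\vartheta$ vanishes near the origin, and $\chi_{i+1}*\omega_{i+1}-\chi_i*\omega_i=\chi_{i+1}*\vartheta_i$. As $\chi_i*\omega_i$ is an approximate identity,
\begin{align*}
v_n=(v_n*\chi_0)*\omega_0+\sum_{i\geq0}(v_n*\chi_{i+1})*\vartheta_i .
\end{align*}
All moments of $\vartheta$ vanish. By Taylor's formula, $\int(1+|z|)^b|\vartheta_i*g|\,dz$ is therefore at most $2^{-(b+1)i}$ times a fixed Schwartz seminorm of $g$. With \eqref{eq:tempered} this proves the claim.

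Along a subsequence $z_n\to z_*$, and $v_n$ converges to a tempered distribution $V$. We get $|V*\chi_0(z_*)|=1$ and $V*g^l(z_*)=0$ for all $l$. Hence $\supp V$ meets $\overline B(0,2+\sqrt d)$, and $\widehat V=0$ in $\Gamma$. By Lemma \ref{Lem:holmgren}(a), $\supp V$ contains a curve $c\in\Cc_\Lambda$ with $|c(0)|\leq2+\sqrt d$. This curve lies in the open ball $U=B(0,3+\sqrt d+\Lambda)$.

The set $E_n=2^j\tau^+_{j+R}(T\cup T')-k$ is the closed $L2^{-R}$-neighbourhood of a union of dyadic cubes of side $2^{-R}$. There are only finitely many possibilities for $E_n\cap U$, so we may assume that it is a set $E$ independent of $n$. On the open set $U\setminus E$ every $v_n$ lies in the restriction of $\Vv_R$. This space is finite-dimensional, so it contains $V$ as well, and Lemma \ref{Lem:holmgren}(b) gives $V=0$ on $U\setminus E$. Thus $c$ lies in $E$. In other words, the curve $2^{-j}(k+c)$ lies in $\tau^+_{j+R}(T)\cup\tau^+_{j+R}(T')$. But it spends time less than $1/2$ in each of these two sets, which is a contradiction.
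\end{proof}

\subsection{Stability estimates}

We can now prove the basic estimate. The selection of peaks in its proof is a variant of the point-picking device common in blow-up arguments, see e.g.\ \cite{PQS}.

\begin{theorem}\label{Thm:adapted}
Let $t\in\R$ and $\zeta>0$. For every sufficiently small $\delta$ and every $R$ there is a constant $C$ such that, if $J=\max(J(T),J(T'))<\infty$ and $v$ is adapted to $T\cup T'$, then
\begin{align*}
\|v\|_t\leq C\,2^{|t|J}\|v\|_{t+\zeta,\Gamma}.
\end{align*}
\end{theorem}

\begin{proof}
Since $v$ has compact support, it lies in $H^{-m}$ for some $m\geq0$. Until the end of the proof the constants may depend on $m$. We normalise $\|v\|_{-m}=1$, so that $F(x,j)\leq C2^{m'j}$ with $m'=m+d/2$. Put $t^*=2|t|+1$, and let $b>m'$ be a large number to be chosen below.

Let $j\geq J$ and $n=\lceil\delta j\rceil$, and consider a window $\nu_0=(x,j)$ with $F(\nu_0)>2^{-t^*j}$. We construct a chain of peaks starting from it. Given $\nu_{i-1}$, we use \eqref{eq:descend} to find a window $\nu_i'$ on the next level with
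\begin{align*}
F(\nu_i')\geq F(\nu_{i-1})\qquad\text{and}\qquad w(\nu_{i-1},\nu_i')\leq2 .
\end{align*}
Let $\nu_i$ maximise $2^{-b\,w(\nu_i',\mu)}F(\mu)$ over the windows $\mu$ on the level of $\nu_i'$ or a finer one. The maximum exists because $b>m'$ and $F$ is continuous and compactly supported on each level. By the triangle inequality for $w$, the window $\nu_i$ is a $b$-peak. Also $F(\nu_i)\geq2^{b\,w(\nu_i',\nu_i)}F(\nu_{i-1})$. With $W=\sum_{i=1}^nw(\nu_i',\nu_i)$, the level of $\nu_n$ is at most $j+n+W$, and so
\begin{align*}
2^{bW-t^*j}\leq F(\nu_n)\leq C2^{m'(j+n+W)} .
\end{align*}
As $j\leq n/\delta$, this gives $(b-m')W\leq C'n$, with $C'$ independent of $b$. We choose $b=m'+C'$. Then $W\leq n$, and $\nu_0,\dots,\nu_n$ is a chain.

One of the peaks $\nu_1,\dots,\nu_n$ is good for both trees, and $F$ is non-decreasing along the chain. By Lemma \ref{Lem:peak} we conclude that for all $x\in\R^d$
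\begin{align}\label{eq:pointwise}
F(x,j)\leq2^{-t^*j}+n_1\sum_{l\leq n_1}\ \sum_{j<j'\leq j+3n}\ \sup_{|y-x|\leq2^{3n-j}}|v*g^l_{j'}(y)| .
\end{align}

Let $h=v*g^l_{j'}$. Its Fourier transform is supported in the part of $\Gamma$ where $|\xi|\simeq2^{j'}$. Hence $\|h\|_0\leq C2^{-j'(t+\zeta)}\|v\|_{t+\zeta,\Gamma}$, and $h=h*g_{j'}$ for a fixed Schwartz function $g$. The supremum in \eqref{eq:pointwise} is thus bounded by the convolution of $|h|$ with $\sup_{|y|\leq2^{3n-j}}|g_{j'}(\cdot+y)|$, a function of $L^1$-norm at most $C2^{6dn}$. The function $F(\cdot,j)$ is supported in a fixed ball, and taking $L^2$-norms over this ball we obtain
\begin{align*}
\|v*\chi_j\|_0\leq C2^{-t^*j}\|v\|_{-m}+Cn\,2^{(6d+3|t+\zeta|)n}\,2^{-j(t+\zeta)}\|v\|_{t+\zeta,\Gamma}.
\end{align*}
This inequality is homogeneous in $v$, so we may drop the normalisation. If $(6d+3|t+\zeta|)\delta\leq\zeta/4$, its last term is at most $C2^{-j(t+\zeta/2)}\|v\|_{t+\zeta,\Gamma}$.

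We have $|\widehat\chi_j(\xi)|\geq1/2$ for $|\xi|\leq c2^j$. For every $J'\geq J$ it follows that
\begin{align*}
\|v\|_t\leq C2^{|t|J'}\sum_{j\geq J'}2^{jt}\|v*\chi_j\|_0\leq C2^{|t|J'}\|v\|_{t+\zeta,\Gamma}+C2^{-J'}\|v\|_{-m}.
\end{align*}
In particular, $v\in H^t$ whenever $\|v\|_{t+\zeta,\Gamma}$ is finite. We may then take $m=|t|$, so that $\|v\|_{-m}\leq\|v\|_t$. Choosing $J'=\max(J,J_1)$, with a constant $J_1$ for which $C2^{-J_1}\leq1/2$, we absorb the last term.
\end{proof}

To return from $\Dd u$ to $u$ we use the holes of the tree once more, now along the coordinate directions. This gives our main stability result.

\begin{theorem}\label{Thm:stability}
Let $|t|<r$ and $\zeta>0$. There are $\delta>0$ and $C_1$ such that for every $R$, with a constant $C$ depending on $R$,
\begin{align}\label{eq:stability}
\|u\|_{t-\zeta}\leq\max\big(K(T),K(T')\big)\,\|u\|_{t,\Gamma},\qquad K(T)=C2^{C_1J(T)},
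\end{align}
for all trees with $J(T),J(T')<\infty$ and all $u\in H^t_{T\cup T'}$. If $T$ is the random tree of Definition \ref{Def:prior} with $\beta<1$, then for every $q<\infty$ we can choose $R$ so that $\E K(T)^q<\infty$.
\end{theorem}

\begin{proof}
The last claim follows from Theorem \ref{Thm:thin}, because $C_1$ does not depend on $R$. To prove \eqref{eq:stability} we may assume that $t-2\zeta>-r$. Put $t_1=t-\zeta/2$, $t_2=t-\zeta$ and $J=\max(J(T),J(T'))$. For small $\delta$, Theorem \ref{Thm:adapted} gives
\begin{align}\label{eq:Du}
\|\Dd u\|_{t_1-dN}\leq C2^{2dNJ}\|\Dd u\|_{t-dN,\Gamma}\leq C2^{2dNJ}\|u\|_{t,\Gamma}.
\end{align}

Fix $\ell$ and let $u_j=(\langle u,\psi^\ell_{jk}\rangle)_{k\in\Z^d}$. Let $\Delta_i$ be the forward difference in $k_i$, and write $\Delta=(\Delta_1\cdots\Delta_d)^N$. We first show that
\begin{align}\label{eq:poincare}
\|u_j\|_{\ell^2}\leq CP_j^{dN}\|\Delta u_j\|_{\ell^2},\qquad P_j=4^J2^{\delta j}.
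\end{align}
Call a site of $\Z^d$ empty if its distance from $2^j\tau_j(T\cup T')$ exceeds $N\sqrt d$. We claim that, starting from any site $k$ and moving in any coordinate direction $e_i$, one meets $N$ consecutive empty sites within $CP_j$ steps.

If $j<2(J+R+2)$ this is clear, since the non-empty sites lie in a cube of side $C2^j\leq C4^J$. Otherwise put $j_0=\lfloor(1-\delta)j\rfloor-R-1\geq J$, $n=\lceil\delta j_0\rceil$ and $x=2^{-j}k$. The windows $(x,j_0),\dots,(x,j_0+n)$ form a chain, and $j_0+n+R\leq j$. One of them, say $(x,j')$, is good for both trees. Hence the segment from $x$ to $x+2^{-j'}e_i$ has a point outside $\tau^+_{j'+R}(T\cup T')$, and so outside $\tau_j^+(T\cup T')$. Within $2^{j-j_0}\leq C2^{\delta j}$ steps from $k$ we thus find a site at distance more than $L-1$ from $2^j\tau_j(T\cup T')$. As $L-N\geq N\sqrt d$, this site and the next $N-1$ are empty, which proves the claim.

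The array $y=\Delta_1^N\cdots\Delta_{i-1}^Nu_j$ vanishes at all empty sites. Summing $N$ times backwards from the $N$ consecutive zeros gives
\begin{align*}
|y(k)|\leq CP_j^{N-1}\sum_{0\leq m\leq CP_j}|\Delta_i^Ny(k+me_i)|,
\end{align*}
whence $\|y\|_{\ell^2}\leq CP_j^N\|\Delta_i^Ny\|_{\ell^2}$. Applying this for $i=1,\dots,d$ proves \eqref{eq:poincare}.

Next let $\lambda\geq1$ and split $u=u'+u''$, where $\widehat{u'}$ is the restriction of $\widehat u$ to $|\xi|\leq\lambda2^j$. The array $\Delta u'_j$ consists of wavelet coefficients of the function with Fourier transform $\prod_{m=1}^d(e^{i2^{-j}\xi_m}-1)^N\,\widehat{u'}(\xi)$. Since $0\leq dN-t_1\leq2dN$, Bessel's inequality gives
\begin{align*}
\|\Delta u_j'\|_{\ell^2}\leq2^{-jdN}\|\Dd u'\|_0\leq C\lambda^{2dN}2^{-jt_1}\|\Dd u\|_{t_1-dN}.
\end{align*}
For the other part we use \eqref{eq:equivalence} with the index $t-2\zeta$, and get
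\begin{align*}
\|\Delta u_j''\|_{\ell^2}\leq C2^{-j(t-2\zeta)}\|u''\|_{t-2\zeta}\leq C\lambda^{-\zeta}2^{-jt_2}\|u\|_{t_2}.
\end{align*}
Choose $\lambda^\zeta=C_2(j+1)P_j^{dN}$, where $C_2\geq1$. With $b=dN(1+2dN/\zeta)$, inequality \eqref{eq:poincare} yields
\begin{align*}
2^{jt_2}\|u_j\|_{\ell^2}\leq C\big(C_2(j+1)P_j\big)^b\,2^{-j\zeta/2}\|\Dd u\|_{t_1-dN}+\frac{C}{C_2(j+1)}\|u\|_{t_2}.
\end{align*}
If $b\delta<\zeta/2$, the right-hand side is square summable in $j$. We sum over $j$ and $\ell$ using \eqref{eq:equivalence}, and take $C_2$ so large that the last term is absorbed. The result is $\|u\|_{t_2}\leq C4^{bJ}\|\Dd u\|_{t_1-dN}$. Together with \eqref{eq:Du} this is \eqref{eq:stability}, with $C_1=2b+2dN$.
\end{proof}

Theorem \ref{Thm:adapted} also applies to targets that have nothing to do with wavelets.

\begin{corollary}\label{Cor:edges}
Let $S,S'\subset D$ be $\eta$-porous on lines, and let $f,f'\in L^2(\R^d)$ be locally constant outside $S$ and $S'$, respectively. For all $t\in\R$ and $\zeta>0$,
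\begin{align*}
\|f-f'\|_{t-\zeta}\leq C\|f-f'\|_{t,\Gamma},
\end{align*}
where $C$ depends on the two sets only through $\eta$. In particular, $\|f-f'\|_{-a-\zeta}\leq C\|Af-Af'\|$ for every $A$ satisfying \eqref{eq:A}.
\end{corollary}

\begin{proof}
The function $u=f-f'$ is supported in $D$, and each $\partial_iu$ is adapted to $T(S)\cup T(S')$. Lemma \ref{Lem:porous} and Theorem \ref{Thm:adapted} give $\|\partial_iu\|_{t-\zeta-1}\leq C\|u\|_{t,\Gamma}$. This controls $\widehat u$ for $|\xi|\geq1$. For $|\xi|\leq1$ we write $\widehat u(\xi)=-\langle\partial_1u,g_\xi\rangle$, where the $g_\xi$ form a bounded family of test functions with $\partial_1g_\xi=e^{-ix\cdot\xi}$ near $D$.
\end{proof}

{\bf Example 2.} Let $S$ be a self-similar set satisfying the open set condition. In every ball of radius $h\leq1$ it is covered by a bounded number of similar copies of itself with diameter comparable to $h$. If $S$ is not porous on lines, rescaling and passing to the limit gives a segment covered by finitely many copies of $S$. By Baire's theorem $S$ then contains a segment. The same argument shows that the von Koch snowflake is porous on lines, so Corollary \ref{Cor:edges} applies to the domain it bounds.

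Conversely, a smooth compactly supported density on a segment is not in $L^2(\R^d)$, but its Fourier transform decreases rapidly in a narrow cone around the direction of the segment. Thus the estimate of Theorem \ref{Thm:adapted} holds for all cones and all distributions supported in $S$ if and only if $S$ contains no segment.

\section{CM-estimate for limited-angle problem}\label{Sec:CM}

\subsection{The rate of convergence for fractal priors}

Let $f$ be as in Definition \ref{Def:prior}, let $M$ be the measurement \eqref{eq:IP}, and let $f_{CM}=\E(f\,|\,M)$. No estimator has a smaller mean square error than $f_{CM}$.

For the lower bounds we use the van Trees inequality \cite{GL}, conditionally on $T$. If $h=\sum h^\ell_{jk}\psi^\ell_{jk}\neq0$ is a finite sum over nodes of $T$, it states that
\begin{align}\label{eq:vT}
\E\big(\langle f-f_{CM},h\rangle^2\,\big|\,T\big)\geq\frac{\|h\|_0^4}{\e^{-2}\|Ah\|^2+I\sum2^{2j\alpha}|h^\ell_{jk}|^2}.
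\end{align}
Here $I<\infty$ is the Fisher information of the density of $X^\ell_{jk}$ under translations. The two terms of the denominator are the information in the direction $h$ carried by the data and by the prior.

\begin{theorem}\label{Thm:rate}
Let $f$ be a $B^s_{pp}$-random variable with wavelet density $\beta=2^{\gamma-d}$, where $0<\gamma<d$ and $0<\alpha-\gamma/2\leq r$. Let $A$ satisfy \eqref{eq:A} with $0\leq a\leq N$ and an arbitrary non-empty open cone $\Gamma$. Then for every $\zeta>0$ there are $c,C>0$ such that
\begin{align*}
c\,\e^{2\rho}\leq\E\|f-f_{CM}\|_{L^2}^2\leq C\e^{2\rho-\zeta},\qquad\rho=\frac{\alpha-\gamma/2}{\alpha+a},
\end{align*}
for all $0<\e\leq1/2$.
\end{theorem}

\begin{proof}
Let $j_\e$ be the least integer with $2^{-j_\e(\alpha+a)}\leq\e$. Recalling that $s_*=\alpha-\gamma/2$, we have
\begin{align*}
\e^22^{(\gamma+2a)j_\e}\simeq2^{-2s_*j_\e}\simeq\e^{2\rho}.
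\end{align*}

For the lower bound we apply \eqref{eq:vT} to each wavelet $h$ of $T$ on level $j_\e$. By \eqref{eq:A} and \eqref{eq:moments} the denominator is at most $C2^{2\alpha j_\e}$. Summing over these wavelets and using $\E Z_{j_\e}=2^{\gamma j_\e}$ gives $\E\|f-f_{CM}\|_0^2\geq c2^{-2s_*j_\e}$.

For the upper bound let $(f',T')$ be a draw from the posterior, independent of $(f,T)$ given $M$. Then $(f',T',M)$ has the same law as $(f,T,M)$, and $u=f-f'$ satisfies
\begin{align*}
\E\|u\|_0^2=2\,\E\|f-f_{CM}\|_0^2 .
\end{align*}

We first show that the visible part of $u$ is small:
\begin{align}\label{eq:visible}
\E\|u\|^2_{-a,\Gamma}\leq Cj_\e\,\e^22^{\gamma j_\e}.
\end{align}
Let $f_0$ be obtained from $f$ by deleting the levels $j>j_\e$ and rounding the other coefficients to the nearest multiple of $\e$. Define $f_0'$ from $f'$ in the same way. The deleted coefficients are centred and uncorrelated, so \eqref{eq:moments} gives
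\begin{align}\label{eq:rounding}
\E\|f-f_0\|_{-a}^2\leq C\e^2\sum_{j\leq j_\e}2^{\gamma j}+C\sum_{j>j_\e}2^{\gamma j-2j(\alpha+a)}\leq C\e^22^{\gamma j_\e}.
\end{align}
The variable $f_0$ takes countably many values. Write $\pi_0(y)=\Pp(f_0=y)$ and let $H=-\E\log\pi_0(f_0)$ be its entropy. A node on level $j$ lies in $T$ with probability $\beta^j$, and the indicator of this event has entropy at most $C(j+1)\beta^j$. Given that the node lies in $T$, its rounded coefficients have entropy at most $C\log(1/\e)$. By subadditivity,
\begin{align*}
H\leq Cj_\e\sum_{j\leq j_\e}2^{dj}\beta^j\leq Cj_\e2^{\gamma j_\e}.
\end{align*}

Let $(\cdot,\cdot)$ be the real inner product of the norm $\|\cdot\|_{-a,\Gamma}$. For two possible values $y,y'$ of $f_0$ put $h=(y-y')/\|y-y'\|_{-a,\Gamma}$, with $h=0$ if the norm vanishes. By \eqref{eq:A} and the Riesz representation theorem there is $g\in H_2$, $\|g\|\leq C$, such that $(\cdot,h)=\langle A\,\cdot\,,g\rangle$. Hence
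\begin{align*}
U_{y,y'}:=\e^{-1}(u,h)=\e^{-1}\big(M(g)-\langle Af',g\rangle\big)-\e^{-1}\big(M(g)-\langle Af,g\rangle\big)
\end{align*}
is a difference of two centred Gaussian variables of variance $\|g\|^2$. Thus $\E\exp(cU_{y,y'}^2)\leq2$, with $c>0$ independent of $y$ and $y'$. We substitute the random values by a standard entropy argument, compare \cite{RZ}. Jensen's inequality gives
\begin{align*}
c\,\E U_{f_0,f_0'}^2-2H=\E\log\Big(\pi_0(f_0)\pi_0(f_0')e^{cU^2_{f_0,f_0'}}\Big)\leq\log\sum_{y,y'}\pi_0(y)\pi_0(y')\,\E e^{cU_{y,y'}^2}\leq\log2 .
\end{align*}
By the definition of $h$,
\begin{align*}
\|f_0-f_0'\|_{-a,\Gamma}\leq\e|U_{f_0,f_0'}|+\|f-f_0\|_{-a}+\|f'-f_0'\|_{-a}.
\end{align*}
Together with \eqref{eq:rounding} and the bound on $H$, this proves \eqref{eq:visible}.

Now let $0<\zeta_1<s_*/2$. We split the frequencies at $|\xi|=2^{j_\e}$ and use \eqref{eq:visible} and \eqref{eq:fmoments} to get
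\begin{align*}
\E\|u\|_{\zeta_1,\Gamma}^2\leq C2^{2(a+\zeta_1)j_\e}\,\E\|u\|^2_{-a,\Gamma}+2^{-2(s_*-2\zeta_1)j_\e}\,\E\|u\|^2_{s_*-\zeta_1}\leq C2^{-2(s_*-2\zeta_1)j_\e}.
\end{align*}
Almost surely $u\in H^{\zeta_1}_{T\cup T'}$. We apply Theorem \ref{Thm:stability} with both the index and the loss equal to $\zeta_1$, and with $q=4\rho/\zeta_1$. It gives $\|u\|_0\leq K_*\|u\|_{\zeta_1,\Gamma}$, where $K_*=\max(K(T),K(T'))$. The two trees are dependent, but each of them has the prior law, so $\E K_*^q$ is bounded uniformly in $\e$. Therefore
\begin{align*}
\E\|u\|_0^2&\leq\e^{-2\zeta_1}\E\|u\|^2_{\zeta_1,\Gamma}+\big(\E\|u\|_0^4\big)^{1/2}\,\Pp(K_*>\e^{-\zeta_1})^{1/2}\\
&\leq C\e^{2\rho-2\zeta_1-4\zeta_1/(\alpha+a)}+C\e^{2\rho}.
\end{align*}
Taking $\zeta_1$ small completes the proof.
\end{proof}

The proof bounds the distance from $f$ to a posterior draw. By Markov's inequality, the posterior mass of the $L^2$-ball of radius $\e^{\rho-\zeta}$ around $f$ therefore tends to one in probability, for every $\zeta>0$.

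\subsection{The entire tree}

Finally we show that the result is due to the holes of the tree. The condition $\alpha<N$ below holds, for instance, when $p\leq2$ and $s<r$.

\begin{proposition}\label{Prop:full}
Let $\beta=1$ and $d/2<\alpha<N$. Let $A=\mathcal R_\Sigma$, where $\Sigma\cup(-\Sigma)$ is not dense in $\mathbb S^{d-1}$. Then for every $\zeta>0$
\begin{align*}
\e^{-\zeta}\,\E\|f-f_{CM}\|_{L^2}^2\to\infty\qquad\text{as }\e\to0 .
\end{align*}
\end{proposition}

\begin{proof}
Choose a unit vector $\xi_0$ outside the closure of $\Sigma\cup(-\Sigma)$, and an open ball $U$ whose closure lies in the interior of $D$. Among the basis functions that are not wavelets of $\oT$, only a finite number $n$ have support meeting $U$. Fix an $(n+1)$-dimensional space of real functions in $C_0^\infty(U)$. For each $\lambda$ it contains a function $g$ with $\|g\|_0=1$ such that
\begin{align*}
h(x)=g(x)\cos(\lambda\xi_0\cdot x)
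\end{align*}
is orthogonal to these $n$ functions. Then $h\in H^0_\oT$.

As $\lambda\to\infty$ we have $\|h\|_0^2\to1/2$ and $\|h\|_N\leq C\lambda^N$. Since $\alpha<N$, the second bound in \eqref{eq:moments} gives $\sum2^{2j\alpha}|h^\ell_{jk}|^2\leq C\lambda^{2N}$. For $\theta\in\Sigma$ we have $|z\theta\pm\lambda\xi_0|\geq c(|z|+\lambda)$, so \eqref{eq:slice} gives $\|Ah\|\leq C_m\lambda^{-m}$ for every $m$. Inequality \eqref{eq:vT} extends to $h$ by truncating its wavelet series and passing to the limit. With $\lambda=\e^{-\zeta/(4N)}$ and $m$ large, it yields $\E\|f-f_{CM}\|_0^2\geq c\,\e^{\zeta/2}$ for small $\e$.
\end{proof}

The same functions show that the loss $\zeta$ in Theorem \ref{Thm:stability} cannot be removed when $\Gamma\cup(-\Gamma)$ is not dense. A suitable truncation of $h$ makes the ratio $\|h\|_{0,\Gamma}/\|h\|_0$ as small as we like, and this ratio is invariant under translations and dilations. An infinite random tree almost surely contains complete subtrees of every depth, and so it carries a rescaled copy of each such truncation.

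The constants in our estimates come from compactness arguments, and we have no bound on their growth as $\beta\to1$ or as the angular range shrinks. Theorem \ref{Thm:rate} thus identifies the exponent, but not the noise level at which it takes effect. It also remains open whether this exponent can be reached by an algorithm as fast as the pruning algorithm of \cite{KLSS}.

\end{document}
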